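\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dyadic Shuffling: Near-Optimal Variance Reduction for\\
Convex Finite Sums from Pairwise Independent Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sums of $n$ smooth convex components whose average is strongly convex with condition number $\kappa$. We give a variance-reduced shuffling method that needs only pairwise independent permutations, such as affine maps of the index set. It reaches relative accuracy $\varepsilon$ in expected squared distance with $\cO((n+\sqrt{n\kappa}\log n)\log(1/\varepsilon))$ gradient evaluations, within a factor $\log n$ of accelerated sampling with replacement. The whole run needs $\cO(\log(1/\varepsilon))$ shuffles and $\cO(\log n\log(1/\varepsilon))$ random bits. This version stores $\cO(n)$ vectors. A second version stores $\cO(\log n)$ vectors, reshuffles every epoch and loses further logarithmic factors.

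For strongly convex components and prime $n$, we also determine the cost of using only $r$ successive affine shuffles. Up to logarithmic factors, it is $n+\sqrt{n\kappa\min\{n,\varepsilon^{-1/r}\}}$ component visits. The lower bound holds for all randomized first-order methods in sufficiently high dimension. In the same model, we obtain nearly matching bounds for shard shuffling. We also show that an index sequence generated in advance from fewer than $\log_2(1/\varepsilon)-7$ random bits requires $\Omega(n\sqrt\kappa)$ visits for large $\kappa$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\qquad n\ge2,
\end{equation}
where every $f_i$ is convex and $L$-smooth and $P$ is $\mu$-strongly convex. Regularized logistic regression is the standard example. Let $w_*$ be the minimizer and $w_0$ the starting point, and put
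\[
\kappa:=L/\mu,\qquad P_*:=P(w_*),\qquad \Delta:=P(w_0)-P_*,\qquad
\cE(w):=\frac\mu2\norm{w-w_*}^2 .
\]
For $\varepsilon\in(0,1/2]$, a random point $w$ is \emph{$\varepsilon$-accurate} if $\E\,\cE(w)\le\varepsilon\Delta$. Since $\cE\le P-P_*\le\kappa\cE$, our lower bounds also hold for the objective gap, and our upper bounds do so after replacing $\varepsilon$ by $\varepsilon/\kappa$. An \emph{epoch} is a pass that visits every component once.

\paragraph{Variance Reduction.}
Accelerated gradient descent solves \eqref{eq:problem} with $\cO(n\sqrt\kappa\log(1/\varepsilon))$ component gradients \cite{nesterov}. With independently sampled indices, SVRG \cite{svrg}, SAGA \cite{saga} and SARAH \cite{sarah} need $\cO((n+\kappa)\log(1/\varepsilon))$. Acceleration lowers this to $\cO((n+\sqrt{n\kappa})\log(1/\varepsilon))$ \cite{katyusha,lanzhou}. Up to logarithmic factors, $n\sqrt\kappa$ is optimal for deterministic methods and $n+\sqrt{n\kappa}$ is optimal for randomized ones \cite{woodworth}. Randomness is therefore worth a factor of up to $\sqrt n$.

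\paragraph{Shuffling-Based Methods.}
Implementations usually permute the data and then read it in sequence. The theory mostly treats uniformly random permutations or worst-case ones, but large datasets are often read in an order between these extremes. One inexpensive choice computes the index from a formula. The simplest is the \emph{affine shuffle}
\begin{equation}\label{eq:affine}
\pi(t)=a_1t+a_0 \pmod n,\qquad n\text{ prime},\quad a_1\ne0,
\end{equation}
with $a_0,a_1$ drawn uniformly. Another choice is \emph{shard shuffling}, which permutes contiguous blocks of stored data; see \cite{corgipile} for a system built on this idea.

\paragraph{Variance Reduction with Shuffling.}
Shuffling SVRG has complexity $\cO(n\kappa^{3/2}\log(1/\varepsilon))$, with improvements under additional conditions \cite{malinovsky}. The bound $\cO(n\kappa\log(1/\varepsilon))$ holds for the variants of SVRG and SARAH in \cite{medyakov}. Nguyen, Tran and Nguyen \cite{adjusted} obtain the same bound with Adjusted Shuffling SARAH, which weights each gradient difference according to its position in the epoch. They ask whether shuffling can attain the rates of sampling with replacement. A recent survey \cite{survey} reports that the known bounds remain above $n+\sqrt{n\kappa}$, and that no lower bound specific to shuffled variance reduction is known.

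\paragraph{The Dependence Bottleneck.}
The usual route to a fast rate needs the next sample to be nearly independent of the current iterate. An affine shuffle has no such property: its first two indices determine all the others. It is, however, \emph{pairwise independent}, meaning that any two distinct positions hold a uniformly random pair of distinct components. This suffices for estimating a mean \cite{chor}, which suggests the following question.

\begin{quote}
\emph{Can a shuffle that is only good enough for estimating means deliver the full benefit of accelerated variance reduction, and how often must it be redrawn?}
\end{quote}

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Algorithm Design.} We introduce Dyadic Shuffling, which combines position-dependent weights with averaging over dyadic distances. Its basic error bound holds for every order. The order enters only through interval sums of recentered gradients \emph{at the minimizer} (Lemma~\ref{lem:main}).

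\item \textbf{Upper Bounds.} With pairwise independent orders, the Table Mode has complexity $\cO((n+\sqrt{n\kappa}\log n)\log(1/\varepsilon))$ and draws $\lceil\log_2(1/\varepsilon)\rceil$ orders (Theorem~\ref{thm:average}). For convex components, this answers the strongly convex case of the question in \cite{adjusted} up to logarithmic factors. It needs only $\cO(\log n\log(1/\varepsilon))$ random bits, however large $\kappa$ and $d$ are (Corollary~\ref{cor:bits}). The Snapshot Mode reduces the memory to $\cO(d\log n)$, at the price of a new order in every epoch and two more logarithmic factors (Theorem~\ref{thm:snapshot}).

\item \textbf{Lower Bounds and the Reshuffling Trade-off.} For strongly convex components, $r$ successive affine shuffles require and allow
\[
1+\sqrt{\frac{\kappa}{n}\min\{n,\varepsilon^{-1/r}\}}
\]
epochs, up to logarithmic factors. With shards of size $b$ and enough reshuffles, the corresponding number is $1+\sqrt{\kappa b/n}$. Moreover, an index sequence generated in advance needs $\log_2(1/\varepsilon)-7$ random bits to improve on $n\sqrt\kappa$. The lower bounds hold for all randomized first-order methods in sufficiently high dimension (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).
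\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Gradient evaluations in the strongly convex case, omitting constants and a factor $\log(1/\varepsilon)$. Our bounds assume convex components, as do the accelerated bounds for independent sampling. The Table Mode bound is for $\cE$; for the objective gap, its omitted factor is $\log(\kappa/\varepsilon)$.}
\medskip
\resizebox{\linewidth}{!}{
\begin{tabular}{lccc}
\hline\hline
\textbf{Algorithm} & \textbf{Complexity} & \textbf{Sampling} & \textbf{Memory}\\
\hline
Accelerated gradient descent \cite{nesterov} & $n\sqrt\kappa$ & any order & $d$\\
Katyusha \cite{katyusha} & $n+\sqrt{n\kappa}$ & with replacement & $d$\\
Shuffling SVRG and SARAH \cite{medyakov} & $n\kappa$ & any order & $d$\\
Adjusted Shuffling SARAH, Exact Mode \cite{adjusted} & $n\kappa$ & any order & $d$\\
\hline
Dyadic Shuffling, Table Mode & $n+\sqrt{n\kappa}\log n$ & pairwise independent orders & $dn$\\
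Dyadic Shuffling, Snapshot Mode & $(n+\sqrt{n\kappa}\log n)\log^2(2\kappa)$ & pairwise independent orders & $d\log n$\\
\hline\hline
\end{tabular}}
\end{table}

\paragraph{Related Work.}
Shamir \cite{shamir} showed that SVRG with one uniform shuffle retains its rate on regularized least squares when $\kappa$ is at most $n$, up to logarithmic factors. Liu \cite{liu} showed that uniform reshuffling is never worse than independent sampling for plain SGD on smooth convex sums, in terms of convergence rates. Partial sums of gradients at the minimizer are central to the analysis of shuffling SGD by Mishchenko, Khaled and Richt\'arik \cite{mishchenko}. Lu, Meng and De Sa \cite{lu} analyze general example orders through errors of gradient averages over windows.

Our method uses several existing ideas. Position-dependent weighting is suggested by \cite{adjusted}, although our weights are different. The coupling of iterates along a directed graph follows resolvent splitting \cite{malitsky}, in particular the graph Douglas--Rachford method \cite{bredies}. Evaluating each gradient at a running average comes from Lan and Zhou \cite{lanzhou} and from anytime online-to-batch conversion \cite{cutkosky,joulani}. The index structure is a Fenwick tree \cite{fenwick}, and dyadic decomposition of orthogonal sums goes back to the Rademacher--Menshov inequality. The new step is to choose a graph on which both the primal and the dual initial errors are only a logarithmic factor above their counterparts for independent sampling.

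The Snapshot Mode also uses the regularization ladder of Davis et al.\ \cite{proxboost} and the acceleration scheme of Frostig et al.\ \cite{frostig}. The lower bounds use chains with alternating owners \cite{arjevani}, a weak first link \cite{carmon}, and hidden directions \cite{woodworth}. We combine these with owner sets that are arithmetic progressions.

\section{Dyadic Shuffling}\label{sec:algorithm}

Let $h=\lceil\log_2n\rceil$, $N=2^h$ and $\ell=h+1$. An \emph{order} $\pi$ places the $n$ components in distinct slots of $[N]=\{1,\dots,N\}$. We write $\pi(t)$ for the content of slot $t$. Empty slots require no gradient, and an ordinary permutation occupies the first $n$ slots. For $t\in[N]$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and define
\[
\omega_t:=\frac1{\nu(t)+1},\qquad t^+:=t+2^{\nu(t)},\qquad
I_t:=\{t-2^{\nu(t)}+1,\dots,t\}.
\]
Algorithm~\ref{alg:main} is the inner routine of both modes. It takes a table $\alpha=(\alpha_1,\dots,\alpha_n)$ of estimates of the vectors $\nabla f_i(w_*)$.

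\begin{algorithm}[ht]
\caption{Dyadic Shuffling (inner routine)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: point $w$, table $\alpha$, order $\pi$, step size $\eta$, number of epochs $K$.
\STATE Set $\bar\alpha=\frac1n\sum_i\alpha_i$ and $x_N=w$. Set $g_i=\alpha_i$, $\bar x_i=w$ for $i\in[n]$, and $y_t=0$ for $t\in[N]$.
\FOR{$k=1,\dots,K$}
  \STATE $x_0\leftarrow x_N$
  \FOR{$t=1,\dots,N$}
    \STATE $z_t\leftarrow\sum_{0\le l<\nu(t)}y_{t-2^l}-y_t$
    \STATE $x_t\leftarrow\omega_t\big(\sum_{l=0}^{\nu(t)}x_{t-2^l}-\eta k z_t\big)$
    \IF{slot $t$ holds a component $i$}
      \STATE $\hat x_i\leftarrow x_t-\eta k\omega_t\,(g_i-\alpha_i+\bar\alpha)$
      \STATE $\bar x_i\leftarrow\frac{k-1}{k+1}\bar x_i+\frac2{k+1}\hat x_i$
      \STATE $x_t\leftarrow\hat x_i-\eta k\omega_t\,(\nabla f_i(\bar x_i)-g_i)$, and then $g_i\leftarrow\nabla f_i(\bar x_i)$
    \ENDIF
  \ENDFOR
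  \STATE $y_t\leftarrow y_t+\frac{k}{\eta K^2}(x_{t^+}-x_t)$ for $1\le t<N$
\ENDFOR
\STATE \textbf{Output}: the point $w^+=\frac1n\sum_i\bar x_i$ and the table $\alpha^+=(g_1,\dots,g_n)$.
\end{algorithmic}
\end{algorithm}

An epoch takes $n$ gradients and $\cO(n)$ vector operations, because $\sum_t(\nu(t)+1)=2N-1$. We use the routine in two ways.
\begin{itemize}
\item \textbf{Table Mode.} All variables are stored, and one order serves for many epochs.
\item \textbf{Snapshot Mode.} We take $K=1$ and recompute $\alpha_i=\nabla f_i(\tilde w)$ from a snapshot $\tilde w$ when component $i$ is visited. The variables $y_t$ remain zero during the epoch. It suffices to keep, for each $l\le h$, the latest iterate whose index is divisible by $2^l$, together with $\cO(1)$ further vectors.
\end{itemize}

An ordinary incremental method computes $x_t$ from $x_{t-1}$, and its analysis controls the movement across one step. Line~7 also controls the movement across every dyadic interval. After summation by parts, this movement pays for the gradient noise accumulated on that interval, however the noise is correlated with the iterates. To state this, define
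\begin{equation}\label{eq:Y}
\xi_i:=\nabla f_i(w_*)-\alpha_i+\bar\alpha,\qquad
Y(\pi,\alpha):=\sum_{t=1}^{N-1}\Big\lVert\sum_{s\in I_t}\xi_{\pi(s)}\Big\rVert^2,
\end{equation}
where an empty slot contributes the zero vector. Note that $\sum_i\xi_i=0$. A superscript $k$ denotes a value at the end of epoch $k$, and $t(i)$ is the slot of component $i$.

\begin{lemma}\label{lem:energy}
For every order and every $\eta>0$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{k=1}^K k\sum_{i=1}^n\ip{g_i^k-\nabla f_i(w_*)}{x_{t(i)}^k-w_*}
\le\frac{\ell}{2\eta}\norm{w-w_*}^2+\frac{\eta K^2}{2}\,Y(\pi,\alpha).
\]
\end{lemma}

All lemmas are proved in the Appendix. The quantity $Y$ involves no iterates of the routine. For a fixed table, its expectation depends only on the joint laws of pairs of slots.

\section{Theoretical Analysis for Dyadic Shuffling}\label{sec:analysis}

\begin{assumption}[Convex smooth components]\label{as:smooth}
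Every $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Strongly convex average]\label{as:strong}
The function $P$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

Our only requirement on the shuffling scheme is a bound on what survey sampling calls the design effect.

\begin{assumption}[Design effect]\label{as:design}
Orders are drawn independently from a distribution with the following property, for a known $\rho\ge1$. For every interval $I\subseteq[N]$ and all fixed vectors $\xi_1,\dots,\xi_n$ with zero sum,
\[
\E\Big\lVert\sum_{t\in I}\xi_{\pi(t)}\Big\rVert^2\le\rho\,\E\sum_{t\in I}\norm{\xi_{\pi(t)}}^2 .
\]
\end{assumption}

\begin{lemma}\label{lem:schemes}
The inequality of Assumption~\ref{as:design} holds with:
\begin{enumerate}
\item[(a)] $\rho=1$ for any pairwise independent permutation, including the uniform one and \eqref{eq:affine};
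\item[(b)] $\rho=2$ for an explicit order generated from $2h-1$ random bits, for every $n$;
\item[(c)] $\rho=3b$ when $n/b\ge2$ shards of size $b$, with arbitrary fixed internal orders, are arranged by a pairwise independent permutation;
\item[(d)] $\rho=n$ for any order.
\end{enumerate}
\end{lemma}

Every convex $L$-smooth function $\phi$ satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\phi(x)-\phi(x')\le\ip{\nabla\phi(x)}{x-x'}-\frac1{2L}\norm{\nabla\phi(x)-\nabla\phi(x')}^2 .
\end{equation}
Let $D_i(x):=f_i(x)-f_i(w_*)-\ip{\nabla f_i(w_*)}{x-w_*}$. Then
\begin{equation}\label{eq:bregman}
\norm{\nabla f_i(x)-\nabla f_i(w_*)}^2\le2LD_i(x),\qquad \frac1n\sum_iD_i(x)=P(x)-P_* .
\end{equation}
We measure the error of a table and the error of a run of Algorithm~\ref{alg:main} by
\[
\sigma^2(\alpha):=\frac1n\sum_i\norm{\alpha_i-\nabla f_i(w_*)}^2,\qquad
\cV(\alpha):=\frac{\sigma^2(\alpha)}{2L},\qquad
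\cD:=\frac1n\sum_iD_i(\bar x_i^K).
\]

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{as:smooth} and \ref{as:strong} hold, and let $\eta\le1/(4L)$. For every order,
\begin{equation}\label{eq:pathwise}
\cD\le\frac{2\ell\norm{w-w_*}^2}{\eta nK^2}
+2\eta\Big(\frac{Y(\pi,\alpha)}n+\frac{\sigma^2(\alpha)}{K^2}\Big).
\end{equation}
Suppose also that $\pi$ satisfies Assumption~\ref{as:design} and is independent of the pair formed by the components and the table. Then
\begin{equation}\label{eq:expected}
\E\,\cD\le\frac{2\ell\,\E\norm{w-w_*}^2}{\eta nK^2}+2\eta\rho\ell\,\E\,\sigma^2(\alpha).
\end{equation}
The starting point $w$ may depend on $\pi$.
\end{lemma}

The last sentence allows us to restart the routine without reshuffling.

\subsection{Convergence analysis under Table Mode}

First suppose that every component is $\mu$-strongly convex. By Jensen's inequality and \eqref{eq:bregman}, the outputs of the routine satisfy
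\begin{equation}\label{eq:outputs}
\cE(w^+)\le\cD,\qquad \cV(\alpha^+)\le\cD .
\end{equation}
A \emph{phase of depth $J$} takes a pair $(w,\alpha)$, draws one order, and calls Algorithm~\ref{alg:main} $J$ times. All calls use that order and the same input table $\alpha$. The first call starts at $w$, and each later call starts at the point returned by its predecessor. Call $j$ uses
\[
\eta_j=\frac1{2^{j+3}\rho\ell L},\qquad K_j=\Big\lceil12\ell\sqrt{2^j\rho\kappa/n}\Big\rceil .
\]
The phase returns the outputs of its last call.

\begin{lemma}\label{lem:phase}
Let Assumptions~\ref{as:smooth} and \ref{as:design} hold, and let every $f_i$ be $\mu$-strongly convex. The components and $(w,\alpha)$ may be random, provided that the order is drawn independently of them. If $\E\,\cE(w)\le\beta$ and $\E\,\cV(\alpha)\le\beta$, then the last call of a phase of depth $J$ has $\E\,\cD\le2^{-J}\beta$. The phase takes at most $J+41\ell\sqrt{2^J\rho\kappa/n}$ epochs.
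\end{lemma}

\begin{theorem}[Table Mode, $r$ shuffles]\label{thm:r}
Let Assumptions~\ref{as:smooth} and \ref{as:design} hold, and let every $f_i$ be $\mu$-strongly convex. For every integer $r\ge1$, the Table Mode finds an $\varepsilon$-accurate point using $r$ successive orders and at most
\[
1+r+\log_2\frac1\varepsilon+58\,r\ell\sqrt{\frac{\rho\kappa}{n}}\;\varepsilon^{-1/(2r)}
\]
epochs, with one gradient per visit.
\end{theorem}

\begin{proof}
Spend one epoch, in the first order, computing $\alpha_i=\nabla f_i(w_0)$. This table does not depend on the order. Strong convexity and \eqref{eq:bregman} give $\cE(w_0)\le\Delta$ and $\cV(\alpha)\le\Delta$. Run $r$ phases of depth $J=\lceil r^{-1}\log_2(1/\varepsilon)\rceil$, each from the outputs of the previous one. By Lemma~\ref{lem:phase} and \eqref{eq:outputs}, both expected errors are at most $2^{-rJ}\Delta\le\varepsilon\Delta$ at the end. The epoch count follows from $rJ\le r+\log_2(1/\varepsilon)$, $2^J\le2\varepsilon^{-1/r}$ and $41\sqrt2<58$.
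\end{proof}

With logarithmically many shuffles, strong convexity of the average is enough.

\begin{theorem}[Table Mode, strongly convex average]\label{thm:average}
Under Assumptions~\ref{as:smooth}, \ref{as:strong} and \ref{as:design}, the Table Mode, applied to proximal subproblems, finds an $\varepsilon$-accurate point using $\lceil\log_2(1/\varepsilon)\rceil$ orders and
\[
\cO\Big(\big(n+\sqrt{\rho n\kappa}\,\log n\big)\log\frac1\varepsilon\Big)
\]
visits, with one gradient per visit.
\end{theorem}

\begin{proof}
Initialize as in Theorem~\ref{thm:r}, and put $\lambda=\mu/8$. Given $(w,\alpha)$, run a phase of depth $8$ on the components $f_i+\frac\lambda2\norm{\cdot-w}^2$, with parameters $L+\lambda$ and $\lambda$ in place of $L$ and $\mu$. Keep its output point $w^+$. As the new table, keep the unregularized gradients $\alpha_i^+=\nabla f_i(\bar x_i)$ from its last epoch. The subproblem has condition number at most $9\kappa$, so this takes $\cO(1+\ell\sqrt{\rho\kappa/n})$ epochs.

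Suppose that $\E\,\cE(w)\le\beta$ and $\E\,\cV(\alpha)\le\beta$. It suffices to prove the same bounds for $(w^+,\alpha^+)$ with $\beta/2$. Let $p$ minimize the subproblem, and mark its error measures by primes. Comparing its values at $p$ and $w_*$ gives
\begin{equation}\label{eq:prox}
P(p)-P_*+\frac\lambda2\norm{p-w}^2\le\frac{\cE(w)}8 .
\end{equation}
In particular, $\cE'(w)\le\cE(w)/8$. The table error for the subproblem splits as
\[
\big(\alpha_i-\nabla f_i(w_*)\big)+\big(\nabla f_i(w_*)-\nabla f_i(p)\big)-\lambda(p-w).
\]
By \eqref{eq:bregman}, \eqref{eq:prox} and $\lambda\le L$, this gives $\cV'(\alpha)\le3\cV(\alpha)+3\cE(w)/8$. Both primed errors therefore have expectation at most $4\beta$, and Lemma~\ref{lem:phase} yields $\E\,\cD'\le\beta/64$.

We have $\frac\lambda2\norm{w^+-p}^2\le\cD'$. Regularization only increases Bregman divergences, so \eqref{eq:coco} also gives $\frac1n\sum_i\norm{\alpha_i^+-\nabla f_i(p)}^2\le2L\cD'$. Hence
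\[
\cE(w^+)\le16\cD'+2(P(p)-P_*),\qquad \cV(\alpha^+)\le2\cD'+2(P(p)-P_*).
\]
By \eqref{eq:prox}, each right-hand side has expectation at most $\beta/4+\beta/4$.
\end{proof}

\begin{corollary}[Random bits]\label{cor:bits}
Under Assumptions~\ref{as:smooth} and \ref{as:strong}, an $\varepsilon$-accurate point can be found with $\cO((n+\sqrt{n\kappa}\log n)\log(1/\varepsilon))$ gradients and $\cO(\log n\log(1/\varepsilon))$ random bits.

If every $f_i$ is $\mu$-strongly convex and $\varepsilon\le1/n$, then for each fixed $\tau\in(0,1/2)$ it can be found with $\cO((n+n^{1/2+\tau}\sqrt\kappa)\log(1/\varepsilon))$ gradients and $\cO(\log(1/\varepsilon))$ random bits. In both cases the bits determine the entire index sequence in advance.
\end{corollary}

\begin{proof}
Use the orders of Lemma~\ref{lem:schemes}(b); the method has no other randomness. The first claim follows from Theorem~\ref{thm:average}. For the second, apply Theorem~\ref{thm:r} with $r=\lceil\log(1/\varepsilon)/(2\tau\log n)\rceil$. Then $\varepsilon^{-1/(2r)}\le n^\tau$ and $r\ell=\cO(\tau^{-1}\log(1/\varepsilon))$.
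\end{proof}

\subsection{Convergence analysis under Snapshot Mode}

Lemma~\ref{lem:main} controls each component at its own point $\bar x_i$. To avoid storing a table, we need a single point with a small objective gap. A sequence of increasingly regularized problems provides one.

\begin{lemma}\label{lem:snapshot}
Let Assumptions~\ref{as:smooth}, \ref{as:strong} and \ref{as:design} hold, with $\ell\sqrt{\rho\kappa/n}\le10^{-3}$. From any snapshot $\tilde w$, one full gradient and $\cO(\log(2\kappa))$ calls of Algorithm~\ref{alg:main} in Snapshot Mode, each with a new order, produce a point $w$ with
\[
\E P(w)-P_*\le\tfrac12\big(P(\tilde w)-P_*\big).
\]
\end{lemma}

We accelerate with the following result of Frostig et al.\ \cite{frostig}. Let $P$ be $\mu$-strongly convex, let $\lambda\ge2\mu$, and write $P_c=P+\frac\lambda2\norm{\cdot-c}^2$. Suppose that a randomized routine maps every center $c$ to a point $w$ with
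\begin{equation}\label{eq:appa}
\E P_c(w)-\min P_c\le\frac14\Big(\frac{\mu}{2\lambda+\mu}\Big)^{3/2}\big(P_c(c)-\min P_c\big).
\end{equation}
Then $\cO(\sqrt{\lambda/\mu}\log(1/\varepsilon))$ calls, with $\cO(1)$ additional stored vectors, reduce the expected objective gap of $P$ by the factor $\varepsilon$.

\begin{theorem}[Snapshot Mode]\label{thm:snapshot}
Under Assumptions~\ref{as:smooth}, \ref{as:strong} and \ref{as:design}, with a new order in every epoch, a point with $\E P(w)-P_*\le\varepsilon\Delta$ can be found in
\[
\cO\Big(\big(n+\sqrt{\rho n\kappa}\,\log n\big)\log^2(2\kappa)\log\frac1\varepsilon\Big)
\]
visits, with at most two gradients per visit and $\cO(d\log n)$ memory.
\end{theorem}

\begin{proof}
Put $q=10^6\rho\ell^2/n$. If $q\ge1/2$, accelerated gradient descent already meets the bound. Otherwise take $\lambda=\max\{2\mu,2qL\}$. The components of $P_c$ are $(L+\lambda)$-smooth and $\lambda$-strongly convex, with condition number
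\[
1+L/\lambda\le\min\{1/q,\;1+\kappa/2\}.
\]
Thus Lemma~\ref{lem:snapshot} applies to $P_c$ and halves its expected gap in $\cO(\log(2\kappa))$ epochs. Since $\lambda/\mu\le2\kappa$, we obtain \eqref{eq:appa} after $\cO(\log(2\kappa))$ halvings. Finally, $\sqrt{\lambda/\mu}=\cO(1+\ell\sqrt{\rho\kappa/n})$.
\end{proof}

\section{Lower Bounds for Restricted Shuffling}\label{sec:lower}

A \emph{schedule} is the sequence of components that a method visits. During a visit to $i$, the method may query $f_i$ and $\nabla f_i$ at several adaptively chosen points. It may use unlimited memory, computation and private randomness, and its queries and output are unrestricted. We require only that its total number of queries has a finite bound $Q$ that does not depend on the dimension. Cost is counted in visits, including visits without a query.

An \emph{instance} in this section consists of $n$ components that are all $L$-smooth and $\mu$-strongly convex, with $w_0=0$. Its dimension may be very large.

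A \emph{chain} of length $2T$ and width $s$ is a list $O_1,\dots,O_{2T}$ of $s$-element subsets of $[n]$. We call $O_k$ the owners of link $k$. The \emph{frontier} $m$ of the chain starts at $0$. On a visit to $i$, it is repeatedly increased by one as long as $m<2T$ and $i\in O_{m+1}$. A schedule \emph{blocks} the chain if the final frontier is at most $T$.

\begin{lemma}\label{lem:chain}
Consider a finite family of chains of length $2T$ and width $s$, where $1100\,nT^2\le\kappa s$. Suppose that every schedule available to a method blocks at least a fraction $q>0$ of the family. Then there is an instance, with $\Delta>0$, on which the method's output satisfies $\E\,\cE(w)\ge q\Delta/128$.
\end{lemma}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $c=10^{-4}$, let $\varepsilon<1/128$, and let $K$ be a positive integer. In each of the following cases, every method fails to be $\varepsilon$-accurate on some instance.
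\begin{enumerate}
\item[(a)] \textbf{Affine shuffles.} The number $n$ is prime. The schedule has at most $K$ epochs, divided into $r$ consecutive groups, and each group uses one order of the form \eqref{eq:affine}. The orders may be chosen adaptively, and
\[
K\le\frac cr\sqrt{\frac\kappa n\min\{n,\varepsilon^{-1/r}\}} .
\]
\item[(b)] \textbf{Shards.} The components are divided into $n/b\ge2$ fixed shards of size $b$. The schedule has at most $K\le c\sqrt{\kappa b/n}$ epochs, each of which reads every shard contiguously.
\item[(c)] \textbf{Few random bits.} The schedule has at most $nK$ visits, with $K\le c\sqrt\kappa$, and belongs to a fixed list of fewer than $1/(128\varepsilon)$ sequences. These sequences need not consist of permutations.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with an observation. Suppose that the owners in a segment of a chain alternate between disjoint sets $S$ and $S'$. Delete from the schedule all visits outside $S\cup S'$, and call a maximal block of visits to one of the two sets a \emph{run}. During one run, the frontier crosses at most one link of the segment.

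\smallskip
(a) Put $H=\min\{n,\varepsilon^{-1/r}\}$ and $s=\max\{1,\lfloor H/1024\rfloor\}$, so that $2s\le n$ and $s\ge H/2048$. Identify the components with $\mathbb Z_n$. For $\delta\ne0$, define the disjoint sets
\[
S_\delta=\{\delta,2\delta,\dots,s\delta\},\qquad S'_\delta=\{(s+1)\delta,\dots,2s\delta\}.
\]
Call $\delta$ \emph{slow} for an order if one epoch contains at most three runs of these sets.

If $\delta=a_1v$ for an integer $1\le v\le n/(2s)$, then component $j\delta$ occupies slot $jv-a_1^{-1}a_0$ modulo $n$. The numbers $v,2v,\dots,2sv$ increase and lie in $[n]$. An epoch therefore meets $\delta,2\delta,\dots,2s\delta$ in a cyclic rotation of this order, so $\delta$ is slow. For every affine order, at least a fraction $\lfloor n/(2s)\rfloor/(n-1)\ge1/(4s)$ of the nonzero $\delta$ are thus slow. If $s=1$, all of them are slow.

Let $T=4rK$. For each $(\delta_1,\dots,\delta_r)\in(\mathbb Z_n\setminus\{0\})^r$, form a chain whose first $T$ links are divided into $r$ segments of $4K$ links. In segment $j$, the owners alternate between $S_{\delta_j}$ and $S'_{\delta_j}$. The remaining owners are arbitrary.

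Suppose that $\delta_j$ is slow for the $j$th order, for every $j$. During group $j$, the frontier can cross at most $3K<4K$ links of segment $j$. By induction, it has not finished segment $j$ when group $j$ ends, so the chain is blocked. Hence every admissible schedule blocks at least a fraction $q$ of the family, where $q=1$ if $s=1$ and $q=(4s)^{-r}\ge256\varepsilon$ otherwise. In both cases $q/128>\varepsilon$. Lemma~\ref{lem:chain} applies because
\[
1100\,nT^2\le17600\,c^2\kappa H\le\kappa H/2048\le\kappa s .
\]

(b) Use one chain with $T=2K$ and $s=b$, whose owners alternate between two shards. Each epoch has two runs, so the chain is blocked. Also $1100\,nT^2\le4400\,c^2\kappa b\le\kappa s$. Apply Lemma~\ref{lem:chain} with $q=1$.

\smallskip
(c) Put $T=3K$ and $s=\lceil n/2\rceil$, so that $1100\,nT^2\le9900\,c^2\kappa n\le\kappa s$. Divide each listed sequence into $T$ consecutive windows of at most $\lfloor n/2\rfloor$ visits. Associate with it a chain in which $O_k$ avoids all components visited in window $k$, for $k\le T$. Under that sequence, the frontier is below $k$ after window $k$, by induction. Each sequence therefore blocks its own chain. Apply Lemma~\ref{lem:chain} with $q$ equal to the reciprocal of the list size, which exceeds $128\varepsilon$.
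\end{proof}

\begin{corollary}[Tight trade-offs]\label{cor:tight}
Consider $\mu$-strongly convex, $L$-smooth components in unrestricted dimension, and let $\varepsilon<1/128$. Up to factors polynomial in $\log n$ and $\log(1/\varepsilon)$, the optimal number of epochs is
\[
1+\sqrt{\frac\kappa n\min\{n,\varepsilon^{-1/r}\}}
\]
with $r\le\lceil\log_2(1/\varepsilon)\rceil$ successive affine shuffles and $n$ prime. To the same precision, it is $1+\sqrt{\kappa b/n}$ when $n/b\ge2$ shards of size $b$ may be reshuffled freely.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}(a) and (b), together with the need for at least one epoch. For affine shuffles, use Theorem~\ref{thm:r} with $\rho=1$ if $\varepsilon^{-1/r}\le n$, and accelerated gradient descent otherwise. For shards, use Theorem~\ref{thm:average} with $\rho=3b$.
\end{proof}

For example, at accuracy $\varepsilon=1/n$, a single affine shuffle is no better than a fixed order up to logarithmic factors, whereas $\lceil\log_2n\rceil$ affine shuffles match independent sampling up to such factors. Theorem~\ref{thm:lower}(c) also shows that the number of random bits in the second part of Corollary~\ref{cor:bits} is optimal up to a constant factor, whenever that part improves on $n\sqrt\kappa$ by a sufficiently large constant.

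\section{Conclusion and Future Work}\label{sec:conclusion}

For convex components with a strongly convex average, second-moment control of interval sums is enough for accelerated variance reduction. Pairwise independent shuffles therefore come within a factor $\log n$ of independent sampling. For affine shuffles and strongly convex components, we have also determined how the cost depends on the number of reshuffles, up to logarithmic factors.

Several questions remain. We do not know whether the factor $\log n$ is necessary, or whether small memory and few reshuffles can be achieved together at the same rate. Our analysis does not cover nonconvex components. The lower bounds use high dimension, and the bound on random bits does not cover methods that choose indices freely from the replies they receive. We have not optimized the constants or tested the method numerically.

\appendix
\section{Appendix}

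\begin{proof}[\textbf{Proof of Lemma~\ref{lem:energy}}]
Consider the directed graph on $\{0,\dots,N\}$ with edges $(t-2^l,t)$ for $t\in[N]$ and $0\le l\le\nu(t)$. We use two facts.
\begin{enumerate}
\item[(i)] For each $l\in\{0,\dots,h\}$, the edges of length $2^l$ form the path $0,2^l,2\cdot2^l,\dots,N$. The graph is thus an edge-disjoint union of $\ell$ paths from $0$ to $N$.
\item[(ii)] The pairs $(c,c^+)$ with $1\le c<N$ are distinct edges. The solutions of $c^+=t$ are $c=t-2^l$ with $l<\nu(t)$, and their intervals $I_c$ partition $I_t\setminus\{t\}$.
\end{enumerate}
Define $y_t^*=\sum_{s\in I_t}\xi_{\pi(s)}$. Then $y_N^*=0=y_N$ and $Y=\sum_{t<N}\norm{y_t^*}^2$. By (ii),
\[
z_t^*:=\sum_{c:\,c^+=t}y_c^*-y_t^*=-\xi_{\pi(t)} .
\]
Fix an epoch $k$. Write $x_t=x_t^k$, and let $y_t$ be the value at the start of the epoch. Put $e_t=g_i^k-\nabla f_i(w_*)$ if slot $t$ holds $i$, and $e_t=0$ if it is empty. For an occupied slot, $g_i^k-\alpha_i+\bar\alpha=e_t+\xi_i$. Lines 7--11 therefore give, for every slot,
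\[
\sum_{l=0}^{\nu(t)}(x_t-x_{t-2^l})=-\eta k\,(e_t+z_t-z_t^*).
\]
Take the inner product with $x_t-w_*$ and sum over $t$. Collecting the coefficients of $y_c-y_c^*$ yields
\begin{equation}\label{eq:parts}
k\sum_t\ip{e_t}{x_t-w_*}
=-\frac1\eta\sum_{\text{edges }(j,t)}\ip{x_t-x_j}{x_t-w_*}
-k\sum_{c=1}^{N-1}\ip{y_c-y_c^*}{x_{c^+}-x_c}.
\end{equation}
We have $2\ip{x_t-x_j}{x_t-w_*}=\norm{x_t-w_*}^2-\norm{x_j-w_*}^2+\norm{x_t-x_j}^2$. By (i), the first term on the right of \eqref{eq:parts} equals
\[
\frac\ell{2\eta}\big(\norm{x_0-w_*}^2-\norm{x_N-w_*}^2\big)
-\frac1{2\eta}\sum_{\text{edges }(j,t)}\norm{x_t-x_j}^2 .
\]
By the update of $y$, the second term equals
\[
\frac{\eta K^2}2\sum_{c=1}^{N-1}\big(\norm{y_c^{k-1}-y_c^*}^2-\norm{y_c^k-y_c^*}^2\big)
+\frac{k^2}{2\eta K^2}\sum_{c=1}^{N-1}\norm{x_{c^+}-x_c}^2 .
\]
By (ii) and $k\le K$, the two sums of squared movements have a nonpositive total. Sum over $k$, using $x_0^1=w$, $x_0^{k+1}=x_N^k$ and $y^0=0$.
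\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:schemes}}]
(a) For distinct occupied slots $s,t$, the zero-sum condition gives
\[
\E\ip{\xi_{\pi(s)}}{\xi_{\pi(t)}}=-\frac1{n(n-1)}\sum_i\norm{\xi_i}^2\le0 .
\]
Expanding the square proves the claim. An affine map over a finite field, with uniform nonzero slope and uniform intercept, is pairwise independent because its values at two points determine it uniquely.

(b) Identify $[N]$ with the field of $N$ elements. Put $\pi(t)=a_1t+a_0$, and treat labels above $n$ as empty. Choose $a_0$ uniformly, and choose $a_1$ uniformly from a fixed set of $N/2$ nonzero elements. This takes $2h-1$ bits. Compare with a uniform nonzero slope, for which (a) applies to the vectors padded with zeros. The left side of the required inequality grows by a factor of at most $2$. The right side is unchanged, because each $\pi(t)$ remains uniform.

(c) The occupied part of an interval consists of whole shards and at most two further pieces, each of length at most $b$. Each of those pieces satisfies the inequality with factor $b$, by Cauchy--Schwarz. So does the union of the whole shards, by (a) applied to the shard sums and then Cauchy--Schwarz within each shard. Adding the three parts costs a factor $3$.

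(d) This is the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Fix a component $i$ and omit its index. Put
\[
e^k=g^k-\nabla f_i(w_*),\qquad \phi_k=D_i(\bar x^k),\qquad A_k=\frac{k(k+1)}2,\qquad x^k=x_{t(i)}^k,\qquad \omega=\omega_{t(i)} .
\]
Thus $e^0=\alpha_i-\nabla f_i(w_*)$, and $e^k=\nabla D_i(\bar x^k)$ for $k\ge1$. Lines 10 and 11 say that
\[
A_k\bar x^k-A_{k-1}\bar x^{k-1}=k\hat x^k,\qquad \hat x^k-x^k=\eta k\omega\,(e^k-e^{k-1}).
\]
Apply \eqref{eq:coco} to $D_i$ at $(\bar x^k,\bar x^{k-1})$ with weight $A_{k-1}$, and at $(\bar x^k,w_*)$ with weight $k$. The first inequality is not needed for $k=1$, since $A_0=0$. Adding them gives
\[
A_k\phi_k-A_{k-1}\phi_{k-1}\le k\ip{e^k}{\hat x^k-w_*}
-\frac{A_{k-1}}{2L}\norm{e^k-e^{k-1}}^2-\frac k{2L}\norm{e^k}^2 .
\]
Summing over $k$ and discarding some nonpositive terms, we get
\begin{equation}\label{eq:sum}
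A_K\phi_K\le\sum_{k=1}^Kk\ip{e^k}{x^k-w_*}+\eta\omega Z
-\sum_{k=2}^K\frac{A_{k-1}}{2L}\norm{e^k-e^{k-1}}^2-\frac{\norm{e^1}^2}{2L},
\end{equation}
where
\[
Z:=\sum_{k=1}^Kk^2\ip{e^k}{e^k-e^{k-1}}
=\frac12\sum_{k=1}^Kk^2\big(\norm{e^k}^2-\norm{e^{k-1}}^2+\norm{e^k-e^{k-1}}^2\big).
\]
The weights $k^2$ increase, so $\sum_kk^2(\norm{e^k}^2-\norm{e^{k-1}}^2)\le K^2\norm{e^K}^2-\norm{e^0}^2$. Also $\norm{e^1-e^0}^2\le2\norm{e^1}^2+2\norm{e^0}^2$, and $k^2\le4A_{k-1}$ for $k\ge2$. Hence
\[
Z\le\frac{K^2}2\norm{e^K}^2+\frac12\norm{e^0}^2+\norm{e^1}^2
+2\sum_{k=2}^KA_{k-1}\norm{e^k-e^{k-1}}^2 .
\]
We have $\eta\omega\le\eta\le1/(4L)$. After multiplication by $\eta\omega$, the last two terms are absorbed by the negative terms in \eqref{eq:sum}, and the first is at most $K^2\phi_K/4$ by \eqref{eq:bregman}. Since $A_K\ge K^2/2$,
\[
\frac{K^2}4\phi_K\le\sum_{k=1}^Kk\ip{e^k}{x^k-w_*}+\frac\eta2\norm{e^0}^2 .
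\]
Averaging over $i$ and applying Lemma~\ref{lem:energy} proves \eqref{eq:pathwise}.

For \eqref{eq:expected}, note that intervals $I_t$ of equal length are disjoint. Each slot therefore lies in at most $h$ of the intervals with $t<N$. The vectors $\xi_i$ are obtained by centering $\nabla f_i(w_*)-\alpha_i$, so $\sum_i\norm{\xi_i}^2\le n\sigma^2(\alpha)$. Conditionally on the components and the table, Assumption~\ref{as:design} gives $\E\,Y\le\rho hn\sigma^2(\alpha)$. Finally, $\rho h+K^{-2}\le\rho\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:phase}}]
Let $\cD_j$ be the error of call $j$, and put $\cD_0=\cE(w)$. The parameters satisfy
\[
\eta_j\le\frac1{4L},\qquad \frac{4\ell}{\eta_j\mu nK_j^2}\le\frac{32}{144}\le\frac14,\qquad 4\eta_j\rho\ell L=2^{-j-1}.
\]
The input table is the same in all calls and is independent of the order. Thus \eqref{eq:expected} and \eqref{eq:outputs} give
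\[
\E\,\cD_j\le\tfrac14\E\,\cD_{j-1}+2^{-j-1}\beta .
\]
Induction yields $\E\,\cD_j\le2^{-j}\beta$. The epoch count follows by summing $K_j$, since $12/(1-2^{-1/2})<41$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:snapshot}}]
Put $G=P(\tilde w)-P_*$, $\theta=\ell\sqrt{\rho\kappa/n}\le10^{-3}$ and $\lambda_j=2^{j-2}\mu$. Let $J$ be the first index with $\lambda_J\ge L$, so that $\lambda_J<2L$ and $J=\cO(\log(2\kappa))$.

Set $v_0=\tilde w$. For $j=0,\dots,J$, run Algorithm~\ref{alg:main} from $v_j$ on the components $f_i+\frac{\lambda_j}2\norm{\cdot-v_j}^2$, with a new order and
\[
K=1,\qquad \alpha_i=\nabla f_i(\tilde w),\qquad \eta_j=(12\rho L\lambda_jn)^{-1/2}.
\]
These components are $3L$-smooth, and $\eta_j\le\theta/L\le1/(12L)$, so Lemma~\ref{lem:main} applies. Let $v_{j+1}$ be the output point and $p_{j+1}$ the exact minimizer of this subproblem. Put
\[
p_0=w_*,\qquad S_j=\sum_{m=0}^j\frac{\lambda_m}2\norm{p_m-v_m}^2 .
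\]
Comparing the values of subproblem $j$ at $p_{j+1}$ and $p_j$ gives, by induction,
\begin{equation}\label{eq:ladder}
P(p_{j+1})-P_*+\frac{\lambda_j}2\norm{p_{j+1}-v_j}^2\le S_j .
\end{equation}

We show that $\E S_j\le G/2$ for all $j\le J+1$. Strong convexity gives $S_0\le G/4$. Suppose that the claim holds up to some $j\le J$. By \eqref{eq:ladder}, $\E\norm{v_j-p_{j+1}}^2\le G/\lambda_j$. By \eqref{eq:bregman} and \eqref{eq:ladder}, the table error of subproblem $j$ satisfies
\[
\sigma_j^2\le3\Big(2LG+2L\big(P(p_{j+1})-P_*\big)+\lambda_j^2\norm{p_{j+1}-v_j}^2\Big)\le6LG+12LS_j,
\]
so $\E\sigma_j^2\le12LG$. The regularized components are $\lambda_j$-strongly convex. Hence \eqref{eq:expected} gives
\[
\frac{\lambda_j}2\E\norm{v_{j+1}-p_{j+1}}^2
\le\frac{2\ell G}{\eta_j\lambda_jn}+24\eta_j\rho\ell LG
=4\ell G\sqrt{\frac{12\rho L}{\lambda_jn}}\le28\cdot2^{-j/2}\theta G .
\]
Since $\lambda_{j+1}=2\lambda_j$, we conclude that
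\[
\E S_{j+1}\le\frac G4+56\,\theta G\sum_{m\ge0}2^{-m/2}\le\frac G4+192\,\theta G\le\frac G2 .
\]
The last subproblem is $2\lambda_J$-smooth and dominates $P$. Together with \eqref{eq:ladder}, this gives
\[
P(v_{J+1})-P_*\le S_J+\lambda_J\norm{v_{J+1}-p_{J+1}}^2=S_{J+1}.
\]
Take $w=v_{J+1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Let $M$ be the number of chains, and put $D=2TM$.

\emph{Step 1: one quadratic chain.}
Set $c_1=16\mu T$ and $c_k=128\mu T^2$ for $2\le k\le2T$. With the constant $u_0=1$, consider
\[
\Phi(u)=\mu\sum_{k=1}^{2T}u_k^2+\frac12\sum_{k=1}^{2T}c_k(u_k-u_{k-1})^2 .
\]
Then $\Phi\ge0$ and $\Phi(0)=8\mu T$. The minimizer $u^*$ lies in $[0,1]^{2T}$, because clipping to this cube does not increase $\Phi$. Summing the optimality conditions from $k$ to $2T$ gives
\[
c_k(u_{k-1}^*-u_k^*)=2\mu\sum_{j\ge k}u_j^*\le4\mu T .
\]
The first drop is at most $1/4$, and each later drop is at most $1/(32T)$. Thus $u_k^*\ge11/16$ for all $k$.

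\smallskip
\emph{Step 2: the instance.}
Let $U\in\R^{d\times D}$ have orthonormal columns, one for each coordinate of each chain. For a link $e$ with index $k$ in its chain, write $c_e=c_k$ and $O_e=O_k$. Let $\zeta_e(w)=u_k-u_{k-1}$, where $u$ is the block of $U^\top w$ belonging to that chain and $u_0=1$. For a small $\gamma\in(0,1)$, define
\[
\psi(w)=\gamma\sqrt{1+\norm w^2},\qquad
f_i(w)=\mu\norm w^2+\frac n{2s}\sum_{e:\,i\in O_e}c_e\big(|\zeta_e(w)|-\psi(w)\big)_+^2 .
\]
All smallness conditions on $\gamma$ below are independent of $d$ and $U$. We have
\[
\norm{\nabla\psi}\le\gamma,\qquad 0\preceq\nabla^2\psi\preceq\frac{\gamma}{\sqrt{1+\norm w^2}}I,\qquad |\zeta_e(w)|\le2\sqrt{1+\norm w^2}.
\]
The function $(|\zeta_e|-\psi)_+^2$ has a locally Lipschitz gradient. Where $g=\pm\zeta_e-\psi$ is positive, its Hessian is $2\nabla g\nabla g^\top-2g\nabla^2\psi$. Almost everywhere else, its Hessian is zero. The Hessian therefore lies almost everywhere between $-4\gamma I$ and $4\nabla\zeta_e\nabla\zeta_e^\top+4\gamma^2I$.

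Moreover, $\sum_e\nabla\zeta_e\nabla\zeta_e^\top\preceq4I$. For small $\gamma$, it follows that almost everywhere
\[
\mu I\preceq\nabla^2f_i\preceq\mu\Big(3+\frac{1024\,nT^2}s\Big)I\preceq LI,
\]
where the last step uses $1\le nT^2/s\le\kappa/1100$. Thus the components form an instance.

The average $P$ is nonnegative and $P(0)\le8\mu TM$, so $\Delta\le8\mu TM$ and $\norm{w_*}^2\le8TM$. Let $P^0$ be the average for $\gamma=0$. Then
\[
0\le P^0(w)-P(w)\le2\gamma(1+\norm w^2)\sum_ec_e .
\]
Consequently $P^0(w_*)-\min P^0\le2\gamma(1+8TM)\sum_ec_e$. The function $P^0$ is $2\mu$-strongly convex, and its minimizer has coordinates $u^*$ in every chain. For small $\gamma$, every coordinate of $U^\top w_*$ is therefore at least $5/8$. In particular, $\Delta>0$.

\smallskip
\emph{Step 3: hiding the columns.}
Draw $U$ uniformly at random. Update all frontiers at the start of each visit, and call a column \emph{exposed} if its index is at most the frontier of its chain. Run the method against an auxiliary oracle that omits every link beyond the frontier. The replies of this oracle depend on $U$ only through exposed columns.

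Condition on the method's private randomness and on the columns exposed so far. These determine the next query $w$. Each unexposed column $a$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. By Markov's inequality,
\[
\Pr\big(|\ip aw|>\gamma\norm w/2\big)\le\frac4{\gamma^2(d-D)} .
\]
The same holds for the output. Choose $d\ge D+8(Q+1)D/\gamma^2$. With probability at least $1/2$, every query and the output then satisfy
\begin{equation}\label{eq:hidden}
|\ip aw|\le\gamma\norm w/2\qquad\text{for every currently unexposed column }a .
\end{equation}

Consider a chain with frontier $m<2T$ during a visit to $i$. By definition, $i\notin O_{m+1}$. Every omitted link owned by $i$ therefore has index at least $m+2$, and both its columns are unexposed. Under \eqref{eq:hidden}, such a link has $|\zeta_e(w)|\le\gamma\norm w<\psi(w)$, so its term vanishes near the query. On this event, the true run and the auxiliary run coincide.

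\smallskip
\emph{Step 4: the error.}
At the end, at least $qMT$ columns are unexposed. Suppose that the output $w$ satisfies \eqref{eq:hidden}. If $\gamma\norm w\le1/4$, then $w$ and $w_*$ differ by at least $5/8-1/8=1/2$ along each of these columns, so
\[
\norm{w-w_*}^2\ge qMT/4 .
\]
If $\gamma\norm w>1/4$, the same bound holds for small $\gamma$, because $\norm{w_*}^2\le8TM$. Thus $\cE(w)\ge\mu qMT/8$ with probability at least $1/2$. Averaging over $U$, some fixed $U$ gives
\[
\E\,\cE(w)\ge\frac{\mu qMT}{16}\ge\frac{q\Delta}{128}. \qedhere
\]
\end{proof}

\end{document}
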